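# On the Number of Forecast Bits Needed in Energy Harvesting Systems with Continuous Energy and Data Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** An energy harvesting transmitter that sees its arrivals only causally may need twice the offline time to deliver a known amount of data. We determine how fast this gap closes when it is also given $k$ correct bits about the future. We consider a single link with unlimited storage and arbitrary arrival curves. Suppose that the offline time is known within a factor of two. Then the ratio $1+O(1/k)$ is achievable for every increasing, unbounded, differentiable, strictly concave rate function. For a class that includes the Gaussian channel, the optimal ratio is $1+\Theta(\min\{1/k,G/k^2\})$ with absolute constants, where $G$ is an explicit function of the channel and the offline peak power. If the offline time is known only within a factor $L$, then on smooth channels every fixed ratio in $(1,2)$ takes $\log_2\log_2L+O(1)$ bits. If the energy curve is known and only the data arrivals are uncertain, the optimal Gaussian ratio is $1+\Theta(1/k^2)$, with no prior bound on time or power.

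## I. Introduction

An energy harvesting (EH) transmitter (Tx) must pace its spending against energy and data that have not yet arrived. Two extreme cases are usually studied. An offline algorithm knows the whole future, and an online algorithm knows none of it. A Tx with a forecast lies between them.

For the completion time, both extremes are understood. Optimal offline schedules are given in [1] for discrete arrivals and in [2] for continuous ones. A 2-competitive online algorithm for the Gaussian channel is given in [3], and [4] shows that the ratio 2 cannot be improved. Rezaee, Mirmohseni and Aref [5] obtain the ratio 2 for general rate functions with continuous energy and data arrivals. They also observe numerically that discretizing the curves lengthens the transmission. Their lower bound is that of [4], in which all data is present from the start.

This leaves open how much must be known about the future to remove the factor 2, and whether energy and data are equally hard to forecast. We allow any $k$-bit description of the two curves, including any finite discretization, and ask for the best ratio of the resulting completion time to the offline time $T_{\rm off}$. Smooth and regular channels and the constant $G$ are defined in Section II. The Gaussian channel is both smooth and regular. Our results are as follows.

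i) If $T_{\rm off}$ is known within a factor of two, then $k$ bits give the ratio $1+O(1/k)$ on every channel of the model in [5] (Theorem 1).

ii) If, in addition, the channel is regular and the offline power is at most $Q\le\infty$, the optimal ratio is
$$1+\Theta\big(\min\{1/k,\;G/k^2\}\big).$$
For the Gaussian channel $G=\Theta(1+\ln(1+Q))$. The formula also holds for every smooth channel when $Q$ is finite and $k$ is large. The converse covers randomized algorithms, known input distributions, and any side information whose mutual information with the input is at most $k$ bits (Theorem 2).

iii) If $T_{\rm off}$ is known only within a factor $L$ and the channel is smooth, each fixed ratio in $(1,2)$ takes $\log_2\log_2L+O(1)$ bits. With no bound on $T_{\rm off}$, no fixed number of bits beats 2 (Theorem 3).

iv) On the Gaussian channel with a known energy curve, the optimal ratio is $1+\Theta(1/k^2)$, with no bound on $T_{\rm off}$ or on the power (Theorem 4).

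Counting bits of information about the future is the idea of advice complexity [6], [7]. The same model is studied for makespan on identical machines in [8]. Work on speed scaling with predictions, such as [9], measures a forecast by its error and not by its length. Offline EH scheduling with finitely many rates is treated in [10]. We know of no earlier bound for EH completion time in terms of forecast bits.

The converses in ii) and iv) use the string guessing method [7], [11] in an information-theoretic form (see also [12]). The knot spacing in Theorem 1 is classical in piecewise linear approximation [13]. Theorem 4 uses Bronshtein's covering theorem [14], [15]. Approximation results alone do not solve our problem, because an arbitrarily small waste of energy can make completion impossible. Lemma 2 removes this obstacle.

## II. System Model and Problem Description

As in [5], power $p$ gives rate $r(p)$. The function $r$ is continuous, increasing, strictly concave, unbounded and differentiable for $p>0$, with $r(0)=0$. We write $P=r^{-1}$. The battery and the data buffer are unlimited, and the total amount of data $B_0$ is known.

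An *input* consists of a harvested energy curve $E_s(t)$ and an arrival data curve $B_s(t)\le B_0$. Both are nonnegative, nondecreasing and right-continuous. A *schedule* is a measurable power curve $p(t)\ge0$, and we put
$$E_p(t)=\int_0^tp,\qquad B_p(t)=\int_0^tr(p).$$
The schedule *completes at time* $T$ if
$$B_p(T)=B_0,\qquad E_p\le E_s\ \text{ and }\ B_p\le B_s\ \text{ on }[0,T].$$
We consider inputs for which a least completion time $T_{\rm off}$ exists.

An online algorithm chooses its schedule on $[0,t]$ from the input on $[0,t]$. A *$k$-bit algorithm* is a list of $2^k$ online algorithms. A forecaster who sees the whole input selects one of them before time 0. Its completion time is $T_{\rm on}$, which is infinite if it does not complete.

Let $\mathcal I(B_0,\tau,L,Q)$ be the set of inputs with $\tau\le T_{\rm off}\le L\tau$ that have an optimal schedule with $p\le Q$. Algorithms know $r$ and these four parameters. The optimal time efficiency ratio with $k$ bits is
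$$\rho_k(L,Q)=\sup_{B_0,\tau}\ \inf_{k\text{-bit algorithms}}\ \sup_{\mathcal I(B_0,\tau,L,Q)}\frac{T_{\rm on}}{T_{\rm off}}.$$
We always have $\rho_k\le2$ [4], [5]. Indeed, the Tx recognizes the instant $T_{\rm off}$ when it comes, and by Jensen's inequality it can then afford the constant rate $B_0/T_{\rm off}$.

Let $V(q)=r(q)-qr'(q)$, which is positive for $q>0$. We use two classes of channels:

- A channel is *smooth* if $r\in C^2[0,\infty)$ and $a:=-r''>0$.
- A smooth channel is *regular* if $a(p)$ is nonincreasing and $p^2a(p)$ is nondecreasing.

Every ergodic fading channel $r(p)=\mathbb E\ln(1+\Gamma p)$ with $\Gamma\ge0$ and $0<\mathbb E\Gamma^2<\infty$ is regular, since $a(p)=\mathbb E[\Gamma^2/(1+\Gamma p)^2]$.

For a smooth channel, $V(q)=\int_0^qpa(p)\,dp$, and we define
$$\Lambda(q)=\int_0^q\sqrt{a(p)}\,dp,\qquad g(q)=\frac{\Lambda(q)^2}{V(q)},\qquad G=\sup_{0<q<Q}g(q).$$
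The function $g$ is continuous and $g(0+)=2$, so $G\ge2$.

For the Gaussian channel $r(p)=\ln(1+p)$, put $S=\ln(1+q)$. Then $\Lambda(q)=S$ and $V(q)=S-1+e^{-S}$. The elementary inequalities
$$(1+S)e^{-S}\le1,\qquad (2+S)e^{-S}\ge2-S \tag{1}$$
give $S+1\le g(q)\le S+2$.

## III. Main Results

**Notations:** Let $x_+=\max\{x,0\}$. For a given power $q>0$, write $V=V(q)$ and
$$f(p)=r(p)-r'(q)p.$$
This function is concave, increases on $[0,q]$, and has its global maximum $V$ at $q$. Let $\mathcal S_q$ be the set of nondecreasing schedules that are eventually equal to $q$. For $p\in\mathcal S_q$ and $0\le\lambda\le q$, put
$$W(p)=\int_0^\infty\big(V-f(p(t))\big)dt,$$
$$\Phi_p(\lambda)=\int_0^\infty(\lambda-p(t))_+dt=\max_{t\ge0}\,\{\lambda t-E_p(t)\}. \tag{2}$$

Consider a grid $0=\lambda_0<\dots<\lambda_n=q$ with cell lengths $\Delta_i=\lambda_i-\lambda_{i-1}$. Let $\tilde f$ be the piecewise linear interpolant of $f$, with slope $d_i$ on cell $i$. Put $d_{n+1}=0$ and $m_i=d_i-d_{i+1}\ge0$. The grid is *$\epsilon$-fine* if $f-\tilde f\le\epsilon V/8$ on $[0,q]$ and
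$$\Delta_i\le2\Delta_{i+1},\qquad m_i\Delta_i\le\epsilon V/8\qquad(1\le i<n).$$

Scaling time, energy and data by one factor leaves all powers unchanged. For the first algorithm we may therefore assume $T:=T_{\rm off}\in[1,2]$. Its parameters are $n\ge1$, $\epsilon\in(0,1]$, and an $\epsilon$-fine grid with $n$ cells for each $q<Q$. Such grids are constructed in Theorem 1.

**Algorithm 1:**

*1. Forecast phase:* The forecaster takes a nondecreasing optimal schedule $p^*\le Q$ (Lemma 1). It finds the least integer $j\ge1$ with
$$x_j:=\int_0^T\Big(\frac{j\epsilon\, r(p^*(t))}{B_0}-1\Big)_+dt\ \ge\ \epsilon .$$
It sets $\sigma=B_0/(j\epsilon)$ and $q=P(\sigma)$, and forms the capped schedule
$$\bar p(t)=\min\{p^*(t),q\}\quad(t<T),\qquad \bar p(t)=q\quad(t\ge T). \tag{3}$$
Let $\eta_i=2\Delta_i/n$ for $i<n$, and let $\eta_n=\epsilon q/2$. Let $\varphi_i$ be the least integer multiple of $\eta_i$ that is at least $\Phi_{\bar p}(\lambda_i)$. The forecast is $(j,\varphi_1,\dots,\varphi_n)$.

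*2. Transmission phase:* With $\varphi_0=0$, the Tx follows the schedule $\hat p\in\mathcal S_q$ defined by
$$E_{\hat p}(t)=\max_{0\le i\le n}\{\lambda_it-\varphi_i\} \tag{4}$$
until all data is sent.

Unlike the algorithms in [3]–[5], Algorithm 1 never reads the battery or the data buffer. Its schedule is a staircase with at most $n+1$ levels.

We have $x_0=0$, $x_j-x_{j-1}\le\epsilon$ and $x_j\ge j\epsilon-2$. Hence the selected index satisfies
$$j\le\lceil3/\epsilon\rceil\le4/\epsilon,\qquad \epsilon\le x_j\le2\epsilon. \tag{5}$$
Also $q<Q$, because $x_j>0$.

The first lemma shows why the data curve needs no description of its own.

**Lemma 1.** *(a) Every optimal schedule can be replaced by a nondecreasing optimal schedule with no larger peak. (b) If $p_1,p_2\in\mathcal S_q$ and $E_{p_1}\le E_{p_2}$ everywhere, then $B_{p_1}\le B_{p_2}$ everywhere.*

*Proof.* (a) The increasing rearrangement on $[0,T_{\rm off}]$ preserves the integrals of $p$ and $r(p)$. It does not increase either integral over any initial interval.

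(b) For nondecreasing $p$,
$$\int_0^t\min\{p,\lambda\}=\min_{0\le u\le t}\{E_p(u)+\lambda(t-u)\},$$
and the right side is monotone in $E_p$. On $[0,q]$, the function $r$ is a uniform limit of its piecewise linear interpolants. These are nonnegative combinations of the functions $\min\{\cdot,\lambda\}$. ∎

The next lemma shows that the energy saved by the cap pays for the error of the forecast.

**Lemma 2.** *Let $\bar p$ be given by (3). Suppose that $\hat p\in\mathcal S_q$ satisfies*
$$E_{\hat p}\le E_{\bar p},\qquad \Phi_{\hat p}(q)\le\Phi_{\bar p}(q)+\epsilon q,\qquad W(\hat p)\le W(\bar p)+\epsilon V. \tag{6}$$
*Then $\hat p$ completes by time $T+3\epsilon$.*

*Proof.* The integrands of $W$ and $\Phi$ are nonnegative. So every $p\in\mathcal S_q$ satisfies
$$B_p(t)\ge r'(q)E_p(t)+Vt-W(p),\qquad E_p(t)\ge qt-\Phi_p(q), \tag{7}$$
with equality in both when $p=\bar p$ and $t\ge T$.

Since $B_{\bar p}(T)=B_0-\sigma x_j$, the curve $B_{\bar p}$ first reaches $B_0$ at $\bar T=T+x_j$. By (6) and (7),
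$$B_{\hat p}(\bar T+\epsilon)\ge B_{\bar p}(\bar T)=B_0.$$
By Lemma 1, $B_{\hat p}\le B_{\bar p}$. Hence, by (5), the first time $\hat T$ at which $B_{\hat p}=B_0$ satisfies
$$T+\epsilon\le\bar T\le\hat T\le T+3\epsilon .$$

It remains to check the constraints. On $[0,T]$ they hold because $E_{\hat p}\le E_{\bar p}\le E_{p^*}$ and $B_{\hat p}\le B_{\bar p}\le B_{p^*}$. After $T$ all data is available. For the total energy, (6) and (7) give
$$\begin{aligned}
r'(q)E_{\hat p}(\hat T)&\le B_0-V\hat T+W(\hat p)\le B_0-VT+W(\bar p)\\
&=B_0-\int_0^Tf(\bar p)\le B_0-\int_0^Tf(p^*)=r'(q)E_{p^*}(T).
\end{aligned}$$
The last inequality holds because $q$ maximizes $f$. Thus $E_{\hat p}(\hat T)\le E_s(T)$. ∎

**Lemma 3.** *The schedule (4) satisfies (6), and Algorithm 1 has at most $24\cdot16^n/\epsilon^2$ possible forecasts.*

*Proof.* Write $\Phi=\Phi_{\bar p}$. By (2), $\lambda_it-\varphi_i\le E_{\bar p}(t)$ for all $i$ and $t$. This is the first condition in (6). By (2) and (4),
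$$\Phi_{\hat p}(\lambda_i)\le\varphi_i\le\Phi(\lambda_i)+\eta_i.$$
The case $i=n$ gives the second condition.

For the third, note that $V-\tilde f(p)=\sum_{i=1}^nm_i(\lambda_i-p)_+$ on $[0,q]$, and that $\hat p$ takes only grid values. Therefore
$$W(\hat p)=\sum_im_i\Phi_{\hat p}(\lambda_i)\le\int_0^T\big(V-\tilde f(\bar p)\big)+\sum_{i<n}m_i\eta_i+m_n\eta_n .$$
The integral is at most $W(\bar p)+\epsilon V/4$, since $T\le2$. The sum is at most $\epsilon V/4$. The last term is at most $\epsilon V/2$, since $m_n=d_n\le V/q$. This proves (6).

To count forecasts, fix $j$, and hence the grid. The function $\Phi$ is convex with slopes in $[0,2]$, and $\Phi(0)=0$. So the integers
$$c_i=\left\lfloor\frac{\Phi(\lambda_i)-\Phi(\lambda_{i-1})}{\eta_i}\right\rfloor,\qquad1\le i<n,$$
form a nondecreasing sequence in $\{0,\dots,n\}$. There are at most $4^n$ such sequences.

Put $\eta_0=0$. For $i<n$, the values $c_i$ and $\varphi_{i-1}$ confine $\Phi(\lambda_i)$ to an interval of length $\eta_{i-1}+\eta_i\le3\eta_i$. This leaves at most four values for $\varphi_i$. Since $0\le\Phi(q)\le2q$, there are at most $4/\epsilon+2\le6/\epsilon$ values for $\varphi_n$. By (5) there are at most $4/\epsilon$ values for $j$. ∎

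The matching bounds hold under the following assumption.

**Assumption A.** Either $r$ is regular, $0<Q\le\infty$ and $k\ge1$; or $r$ is smooth, $0<Q<\infty$ and $k$ is at least a sufficiently large $k_0(r,Q)$.

**Theorem 1.** *For every channel, every $Q\le\infty$ and every $k\ge1$,*
$$\rho_k(2,Q)\le1+264/k.$$
*Under Assumption A we also have $\rho_k(2,Q)\le1+9000\,G/k^2$.*

*Proof.* For $k<6$ both bounds follow from $\rho_k\le2$. Otherwise let $n=\lfloor k/6\rfloor\ge k/11$. Suppose that $\epsilon\ge8/n^2$ and that $\epsilon$-fine grids with $n$ cells exist for all $q<Q$. We claim that $\rho_k(2,Q)\le1+3\epsilon$. This is trivial if $\epsilon>1$. If $\epsilon\le1$, it follows from Lemmas 2 and 3, because
$$24\cdot16^n/\epsilon^2\le\tfrac38n^4\,16^n\le64^n\le2^k.$$

For the first bound, define the grid by $f(\lambda_i)=iV/n$. By concavity the $\Delta_i$ are nondecreasing. Also $f-\tilde f\le V/n$ and $m_i\Delta_i\le d_i\Delta_i=V/n$. So the grid is $\epsilon$-fine for $\epsilon=8/n$.

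For the second bound, we may assume $G<\infty$. Define the grid by $\Lambda(\lambda_i)=ih$, where $h=\Lambda(q)/n$. Then
$$a(y)\le2a(x)\quad\text{for all }x\le y\text{ in the union of two adjacent cells,} \tag{8}$$
or in the single cell if $n=1$. For regular channels this is immediate. For smooth channels with $Q<\infty$, every cell has length at most $\Lambda(Q)/(n\min_{[0,Q]}\sqrt a)$. Since $\ln a$ is uniformly continuous on $[0,Q]$, (8) holds for all $q<Q$ once $n$ is large.

By (8) and the mean value theorem, $\Delta_i\le\sqrt2\,\Delta_{i+1}$. For $x\le p$ as in (8), we also have $(p-x)\sqrt{a(p)}\le\sqrt2\,(\Lambda(p)-\Lambda(x))$. Integrating against $\sqrt{a(p)}\,dp$ gives
$$\int_x^y(p-x)a(p)\,dp\le\frac{(\Lambda(y)-\Lambda(x))^2}{\sqrt2}. \tag{9}$$
On a cell $[x,y]$, the function $f$ lies below its tangent at $y$. The largest gap between that tangent and $\tilde f$ occurs at $x$ and equals the left side of (9). Hence $f-\tilde f\le h^2$. Moreover, for $i<n$,
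$$m_i\Delta_i\le\int_{\lambda_{i-1}}^{\lambda_i}\big(f'(u)-f'(\lambda_{i+1})\big)du\le\int_{\lambda_{i-1}}^{\lambda_{i+1}}(p-\lambda_{i-1})a(p)\,dp\le3h^2 .$$
Since $h^2\le GV/n^2$, the grid is $\epsilon$-fine for $\epsilon=24G/n^2$. Finally, $3\epsilon\le72\cdot121\,G/k^2\le9000\,G/k^2$. ∎

We now show that Algorithm 1 is order-optimal, even among algorithms that observe both curves exactly as they arrive. We use a standard consequence of Fano's inequality. Information is measured in bits.

**Lemma 4.** *Let $n=3k$, let $\xi$ be uniform on $\{0,1\}^n$, and let $I(\xi;Y)\le k$. If each $\xi_i$ is guessed from $(Y,\xi_1,\dots,\xi_{i-1})$, the expected number of wrong guesses is at least $n/6$.*

*Proof.* Let $\pi$ be the average error probability and $H_2$ the binary entropy function. By Fano's inequality and concavity,
$$2n/3\le H(\xi\mid Y)=\sum_iH(\xi_i\mid Y,\xi_1,\dots,\xi_{i-1})\le nH_2(\pi).$$
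Since $H_2(1/6)<2/3$, we get $\pi\ge1/6$. ∎

**Theorem 2.** *Under Assumption A, there are $B_0$, $\tau$ and a random input in $\mathcal I(B_0,\tau,2,Q)$, with continuous $E_s$ and all data present at time 0, that has the following property. Let $Y$ be any side information whose mutual information with the input is at most $k$. Then every online algorithm that is given $Y$ satisfies*
$$\mathbb E\,\frac{T_{\rm on}}{T_{\rm off}}\ge1+\frac1{60000}\min\Big\{\frac1k,\frac G{k^2}\Big\}.$$
*Consequently, under Assumption A and with absolute constants,*
$$\rho_k(2,Q)=1+\Theta\big(\min\{1/k,\;G/k^2\}\big).$$

The random seed of a randomized algorithm can be included in $Y$.

*Proof.* Let $n=3k$ and $M=\min\{G,n\}$.

*Power levels.* If $G\le n$, take a point $q<Q$, independent of $n$, with $g(q)\ge G/2$. Otherwise take the first $q$ with $g(q)=n$, which exists because $g(0+)=2<n$. In both cases $g(q)\ge M/2$ and $g\le n$ on $(0,q]$.

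Put $h=\Lambda(q)/(4n)$, and define $\mu_0<\dots<\mu_{2n}=q$ by $\Lambda(\mu_l)=\Lambda(q)/2+lh$. We claim that every cell $[x,y]=[\mu_{l-1},\mu_l]$ satisfies
$$y/x\le\sqrt e,\qquad \max_{[x,y]}a\le e\min_{[x,y]}a. \tag{10}$$
For a smooth channel with $Q<\infty$, $G$ is finite. So for large $n$ the points $q$ and $\mu_0>0$ are fixed, and (10) follows from uniform continuity.

For a regular channel, let $w(p)=p\sqrt{a(p)}$, which is nondecreasing. Then $V(\mu_0)=\int_0^{\mu_0}w\sqrt a\le w(\mu_0)\Lambda(\mu_0)$, and so
$$w(\mu_0)\ge\frac{\Lambda(\mu_0)}{g(\mu_0)}\ge\frac{\Lambda(q)}{2n}=2h.$$
Hence $h=\int_x^yw(p)\,dp/p\ge2h\ln(y/x)$, and $a(x)/a(y)\le(y/x)^2\le e$. This proves (10).

Define
$$D(x\,|\,y)=V(y)+r'(y)x-r(x).$$
This is convex in $x$, vanishes at $x=y$, and is positive elsewhere. If $x$ and $y$ are the two ends of a cell, in either order, then Taylor's theorem and (10) give
$$D(x\,|\,y)\ge\tfrac12(y-x)^2\min a\ge\frac{h^2}{2e}, \tag{11}$$
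where the minimum is over the cell.

*The input.* Let $\alpha_i=\mu_{2i-2}$, $\gamma_i=\mu_{2i-1}$ and $\beta_i=\mu_{2i}$. Let $B_0=3n\,r(q)$, and draw $\xi$ uniformly from $\{0,1\}^n$. Time is divided into $n+1$ consecutive stages. Stage $i\le n$ has length $\theta_i$ and reference power $p_i$, where
$$(\theta_i,p_i)=\begin{cases}(1,\ \beta_i),&\xi_i=1,\\(\beta_i/\alpha_i,\ \alpha_i),&\xi_i=0.\end{cases}$$
Energy is harvested at power $\beta_i$ during the first unit of time of the stage, and not at all during the rest. The stage therefore supplies exactly $\theta_ip_i$.

In the last stage, both the harvested power and the reference power $p_{n+1}$ equal $q$. Its length is fixed by $\sum_{i\le n+1}\theta_ir(p_i)=B_0$. No energy arrives later. By (10), $\theta_i\le e$ for $i\le n$. Hence $\theta_{n+1}>0$, and $T=\sum_i\theta_i$ lies in $[3n,6n]$. The reference schedule $p^*$, equal to $p_i$ in stage $i$, is nondecreasing and completes at $T$.

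*Deviations cost time.* Let a schedule $p$ complete at $T'$, and set it to zero afterwards. Extend the last stage of $p^*$ to $T''=\max\{T,T'\}$. By the end of stage $i$, the schedule $p$ has used at most $\sum_{l\le i}\theta_lp_l$. The weights $r'(p_i)$ are positive and nonincreasing, so summation by parts gives
$$\int_0^{T''}r'(p^*)\,p\le\sum_ir'(p_i)\theta_ip_i .$$
Also $\int_0^{T''}r(p)=B_0=\sum_i\theta_i\big(V(p_i)+r'(p_i)p_i\big)$. Therefore
$$\int_0^{T''}D(p\,|\,p^*)\le(T''-T)\,V(q). \tag{12}$$
If $T'<T$, the left side is positive and the right side is zero, which is impossible. So $T_{\rm off}=T$, and the input lies in $\mathcal I(B_0,3n,2,Q)$.

*Scheduling is guessing.* We may assume that the algorithm completes almost surely. Let $z_i$ be the energy it uses in the first unit of time of stage $i$. Before that unit ends, the input reveals nothing about $\xi_i,\dots,\xi_n$. So $z_i$ is a function of $(Y,\xi_1,\dots,\xi_{i-1})$.

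Guess $\xi_i=1$ exactly when $z_i\ge\gamma_i$. If the guess is wrong, Jensen's inequality and (11) show that this unit of time contributes at least
$$D(z_i\,|\,p_i)\ge D(\gamma_i\,|\,p_i)\ge h^2/(2e)$$
to the left side of (12). By Lemma 4 and $T\le6n$,
$$\mathbb E\,\frac{T_{\rm on}-T}{T}\ge\frac1{6n}\cdot\frac n6\cdot\frac{h^2}{2eV(q)}=\frac{g(q)}{1152\,e\,n^2}\ge\frac{M}{20736\,e\,k^2}.$$
Since $M\ge\min\{G,k\}$ and $20736\,e<60000$, the first claim follows. A $k$-bit forecast is a special case of $Y$, so Theorem 1 gives the second. ∎

So far the time scale was known. The next theorem gives the cost of not knowing it.

**Theorem 3.** *For a smooth channel, $0<Q\le\infty$, $1<L<\infty$ and $k\ge0$,*
$$\rho_k(L,Q)\ge1+\big(1-L^{-1/2^{k+1}}\big)^2. \tag{13}$$
*Hence $\rho_k(\infty,Q)=2$ for every $k$. For each fixed $\rho\in(1,2)$, the least $k$ with $\rho_k(L,Q)\le\rho$ is $\log_2\log_2L+O(1)$ as $L\to\infty$.*

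*Proof.* Let $e_0=1/r'(0)$ and $u(s)=P(s)/s-e_0$, with $u(0)=0$. The function $u$ is increasing, and $u(s)\sim\kappa s$ as $s\to0$, where $\kappa=P''(0)/2>0$. By Jensen's inequality, sending an amount $b$ in time $\theta$ takes energy at least $b\,(e_0+u(b/\theta))$.

Take $B_0=1$, $R=L^{1/2^k}$, and $T_j=\tau R^j$ for $0\le j\le2^k$. In input $j$, all data and the energy $e_0$ are present at time 0. The further energy $u(1/T_j)$ arrives at $t_j=e_0/P(1/T_j)$. The constant rate $1/T_j$ is feasible, and by the energy bound above it is optimal. We let $\tau\to\infty$. Then $t_j/T_j\to1$, and the offline power is eventually below $Q$.

There are $2^k+1$ inputs, so two of them, $j<l$, receive the same forecast. They coincide before $t_j$. The Tx therefore sends the same amount $b$ by time $t_j$ on both. To complete on input $l$, it needs
$$b\,u(b/t_j)\le u(1/T_l),$$
which gives $b^2\le(1+o(1))/R$. To complete on input $j$ at time $t_j+\theta$, it needs
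$$(1-b)\,u\big((1-b)/\theta\big)\le u(1/T_j).$$
As $1-b$ stays away from zero, this forces $(1-b)/\theta\to0$, and hence $\theta\ge(1-o(1))(1-b)^2T_j$. The error terms do not depend on the algorithm, so (13) follows.

By (13), a ratio $\rho<2$ requires
$$2^{k+1}\ge\frac{\log_2L}{-\log_2(1-\sqrt{\rho-1})}.$$
Conversely, for $L\ge2$, $\lceil\log_2\log_2L\rceil$ bits locate $T_{\rm off}$ within a factor of two. By Theorem 1, a further $\lceil264/(\rho-1)\rceil$ bits then give the ratio $\rho$. ∎

The inputs in Theorems 2 and 3 have no uncertainty about the data. We finally treat the opposite case. Let $\rho_k^{\rm data}$ be the supremum, over $B_0$ and $E_s$, of the best worst-case ratio of a $k$-bit algorithm that knows $E_s$ in advance. No bound on $T_{\rm off}$ or on the power is given.

We use the following form of Bronshtein's theorem ([14]; see [15, Theorem 3.2]). There is an absolute constant $C_0$ such that, for $0<\epsilon\le1$, the convex 1-Lipschitz functions from $[0,5]$ to $[0,5]$ can be covered by at most $\exp(C_0/\sqrt\epsilon)$ balls of radius $\epsilon/4$ in the supremum norm.

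**Algorithm 2** (Gaussian channel, known $E_s$, $0<\epsilon\le1$)**:**

Let $T_0>0$ be the least $t$ with $t\,r(E_s(t)/t)\ge B_0$. The Tx can compute it, and $T_0\le T_{\rm off}$ by Jensen's inequality.

*1. Forecast phase:* If $T_{\rm off}\ge T_0/\epsilon$, the forecast is "wait". Otherwise it names $\tau=2^iT_0$ with $\tau\le T_{\rm off}<2\tau$, and we rescale to $\tau=1$. The forecast also names the index $j$ of Algorithm 1 and a ball that contains $B_{\bar p}/\sigma$. Subtracting $\epsilon/4$ from the center of the ball and multiplying by $\sigma$ gives a function $Z$ with
$$B_{\bar p}-\epsilon\sigma/2\le Z\le B_{\bar p}\quad\text{on }[0,5]. \tag{14}$$

*2. Transmission phase:* On "wait", the Tx is silent until $t\ge T_0$ and all data has arrived. It then sends at rate $B_0/T_0$. Otherwise, it considers the schedules that deliver $B_0$ by time 5 subject to $E_p\le E_s$ and $B_p\le Z_+$. It follows one whose completion time is within $\epsilon$ of their infimum.

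**Theorem 4.** *For the Gaussian channel there is an absolute constant $C$ such that, for all $k\ge1$,*
$$1+\frac1{60000\,k^2}\le\rho_k^{\rm data}\le1+\frac C{k^2}.$$

*Proof.* *Upper bound.* On "wait", Algorithm 2 completes by $T_{\rm off}+T_0\le(1+\epsilon)T_{\rm off}$. In the other case, every schedule it considers is feasible for the true input, because $B_p\le\min\{B_{\bar p},B_0\}\le B_s$. We show that one of them completes by $T_{\rm off}+3\epsilon\le5$.

Let $B_{\bar p}(t_0)=\epsilon\sigma/2$. Let $\hat p$ be zero before $t_0$ and equal to $\bar p$ afterwards. Then $B_{\hat p}\le Z_+$ on $[0,5]$ by (14), and $E_{\hat p}\le E_{\bar p}$. Since $p\le(q/\sigma)r(p)$ on $[0,q]$,
$$\Phi_{\hat p}(q)-\Phi_{\bar p}(q)=\int_0^{t_0}\bar p\le\epsilon q/2 .$$
Since $r'(q)=e^{-\sigma}$ and $p\ge r(p)$, the second inequality in (1) gives
$$W(\hat p)-W(\bar p)=\int_0^{t_0}f(\bar p)\le\frac{\epsilon\sigma}2(1-e^{-\sigma})\le\epsilon(\sigma-1+e^{-\sigma})=\epsilon V.$$
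So Lemma 2 applies, and Algorithm 2 has ratio at most $1+4\epsilon$.

The number of forecasts is at most
$$1+\big(1+\log_2(1/\epsilon)\big)(4/\epsilon)\exp(C_0/\sqrt\epsilon)\le2^{C_1/\sqrt\epsilon}$$
for an absolute constant $C_1$. Take $\epsilon=(C_1/k)^2$ if $k\ge C_1$, and use the ratio 2 otherwise.

*Lower bound.* We exchange the roles of energy and data in the proof of Theorem 2. Let $n=3k$, and take the rates
$$\alpha_i=1+\frac{i-1}n,\qquad\gamma_i=\alpha_i+\frac1{2n},\qquad\beta_i=\alpha_i+\frac1n.$$
In stage $i\le n$, data arrives at rate $\beta_i$ during the first unit of time only. If $\xi_i=1$, the stage has length 1 and reference rate $s_i=\beta_i$. If $\xi_i=0$, it has length $\beta_i/\alpha_i\le2$ and reference rate $s_i=\alpha_i$.

Put $b=\sum_i\beta_i\le2n$ and $v(s)=P(s)/s=(e^s-1)/s$. Let $B_0=2b$ and $E_s\equiv2b\,v(2)$, neither of which depends on $\xi$. In the last stage, the remaining data $b$ arrives at the reference rate $s_{n+1}$ defined by
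$$b\,v(s_{n+1})=2b\,v(2)-\sum_{i\le n}\beta_iv(s_i).$$
Since $2v(2)-v(1)<v(3)$, we have $2\le s_{n+1}\le3$. The reference rate curve $s^*$ is thus nondecreasing, uses all the energy, and completes at a time $T\le3n$.

Let a schedule with rate curve $s$ complete at $T'$. As before, set it to zero afterwards and extend the last stage to $T''=\max\{T,T'\}$. The energy constraint gives $\int_0^{T''}P(s)\le\int_0^TP(s^*)$. Both curves deliver $B_0$, and $s$ is not ahead of $s^*$ at the end of any stage. So summation by parts gives
$$\int_0^{T''}P'(s^*)\,s\ge\int_0^TP'(s^*)\,s^*.$$
Using $P''\ge1$, we obtain
$$\begin{aligned}
\frac12\int_0^{T''}(s-s^*)^2&\le\int_0^{T''}\big[P(s)-P(s^*)-P'(s^*)(s-s^*)\big]\\
&\le(T''-T)\big[s_{n+1}P'(s_{n+1})-P(s_{n+1})\big]\le42\,(T''-T).
\end{aligned}$$
In particular $T_{\rm off}=T$.

Draw $\xi$ uniformly, and guess $\xi_i=1$ exactly when at least $\gamma_i$ is sent in the first unit of time of stage $i$. Each wrong guess contributes at least $1/(8n^2)$ to the left side. By Lemma 4, the expected ratio exceeds 1 by at least
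$$\frac1{3n}\cdot\frac n6\cdot\frac1{8n^2\cdot42}=\frac1{54432\,k^2}.\qquad∎$$

## IV. Numerical Results and Concluding Remarks

We evaluate the bounds for the Gaussian channel. Here $1/g(q)=\int_0^1(1-x)e^{-Sx}dx$ decreases in $q$, so $G=g(Q)$ for finite $Q$. At peak signal-to-noise ratios of 0, 10, 20 and 30 dB, $G$ is about 2.49, 3.86, 5.88 and 8.08. If the offline time is known only within a factor $L=2^{16}$, then (13) shows that the optimal ratios with 0, 1, 2 and 3 bits are at least 1.99, 1.87, 1.56 and 1.25.

For small $\epsilon$, the number of bits needed for the ratio $1+\epsilon$ on this channel is as follows.

| Uncertain arrivals | Prior knowledge | Bits |
|---|---|---|
| Data only | Energy curve | $\Theta(\epsilon^{-1/2})$ |
| Energy, or both | $T_{\rm off}$ within a factor 2, offline peak at most $Q$ | $\Theta\big(\min\{\epsilon^{-1},\sqrt{(1+\ln(1+Q))/\epsilon}\}\big)$ |
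| Energy, or both | $T_{\rm off}$ within a factor 2 | $\Theta(\epsilon^{-1})$ |
| Energy, or both | None | No fixed number suffices |

Without a power bound, forecasting the energy is therefore quadratically more expensive than forecasting the data, even when the time scale is known. Once the energy is uncertain, uncertain data does not change the order. Theorems 1 and 2 also give the worst-case order of the discretization loss observed in [5], for the best $k$-bit description of the curves.

Our constants are far apart, and the exact ones remain open. The algorithms also rely on a correct forecast. On smooth channels some such reliance is unavoidable. Letting $T_l\to\infty$ in the proof of Theorem 3 shows that an algorithm which completes on every input, whatever forecast it receives, has $b=0$. Its ratio on input $j$ is then at least $2-o(1)$, even when the forecast is right.

## References

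[1] J. Yang and S. Ulukus, "Optimal packet scheduling in an energy harvesting communication system," *IEEE Trans. Commun.*, vol. 60, no. 1, 2012.

[2] M. Rezaee, M. Mirmohseni, and M. R. Aref, "Energy harvesting systems with continuous energy and data arrivals: The optimal offline and heuristic online algorithms," *IEEE J. Sel. Areas Commun.*, 2016.

[3] R. Vaze, "Competitive ratio analysis of online algorithms to minimize packet transmission time in energy harvesting communication system," in *IEEE INFOCOM*, 2013.

[4] X. Zheng, S. Zhou, and Z. Niu, "On the online minimization of completion time in an energy harvesting system," in *WiOpt*, 2016.

[5] M. Rezaee, M. Mirmohseni, and M. R. Aref, "On optimal online algorithms for energy harvesting systems with continuous energy and data arrivals," arXiv:1701.05392, 2017.

[6] H.-J. Böckenhauer, D. Komm, R. Královič, R. Královič, and T. Mömke, "On the advice complexity of online problems," in *ISAAC*, 2009.

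[7] Y. Emek, P. Fraigniaud, A. Korman, and A. Rosén, "Online computation with advice," *Theor. Comput. Sci.*, vol. 412, 2011.

[8] S. Albers and M. Hellwig, "Online makespan minimization with parallel schedules," arXiv:1304.5625, 2013.

[9] É. Bamas, A. Maggiori, L. Rohwedder, and O. Svensson, "Learning augmented energy minimization via speed scaling," arXiv:2010.11629, 2020.

[10] A. Bodin and D. Gündüz, "Energy harvesting communication system with a finite set of transmission rates," in *European Wireless*, 2014.

[11] H.-J. Böckenhauer, J. Hromkovič, D. Komm, S. Krug, J. Smula, and A. Sprock, "The string guessing problem as a method to prove lower bounds on the advice complexity," *Theor. Comput. Sci.*, vol. 554, 2014.

[12] J. W. Mikkelsen, "Randomization can be as helpful as a glimpse of the future in online computation," in *ICALP*, 2016.

[13] D. E. McClure, "Nonlinear segmented function approximation and analysis of line patterns," *Quart. Appl. Math.*, vol. 33, 1975.

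[14] E. M. Bronshtein, "ε-entropy of convex sets and functions," *Siberian Math. J.*, vol. 17, 1976.

[15] A. Guntuboyina and B. Sen, "Covering numbers for convex functions," *IEEE Trans. Inf. Theory*, vol. 59, no. 4, 2013; arXiv:1204.0147.
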